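\documentclass[leqno]{amsart}
\usepackage{amsthm,amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\F}{\mathscr F}
\newcommand{\Ec}{\mathscr E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Ex}{\mathbb E}

\title[Ex-post Core and Fine Core]{Ex-post Core and Fine Core with
Heterogeneous Large Agents and Arbitrary Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{\emph{JEL classification:} C71; D43; D51; D82.}

\begin{document}

\begin{abstract}
We strengthen the two main theorems of Bhowmik and Cao on the ex-post core of
an exchange economy with large and small agents and a general probability
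space of states. Utilities are continuous and strictly increasing, and only
those of large agents need be quasi-concave. First, the ex-post core is
non-empty if the aggregate endowment is strictly positive. Second, we give a
condition on the weights, types and information of the agents under which
every fine core allocation is a core allocation in almost every state. Here
individual endowments are strictly positive, priors are equivalent,
allocations are jointly measurable and blocking events have positive
probability, while private information is arbitrary. The condition is also
necessary for the inclusion to hold in all economies, provided that small
agents are present and that either the large agents are finite in number or
one of them has a type of his own. With finitely many information partitions,
the same condition gives the inclusion in every state under the definitions of
Bhowmik and Cao. Their question about one large agent, or two different ones,
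has a negative answer.
\end{abstract}

\maketitle

\section{Introduction}

When traders have different information, the core depends on the time at which
coalitions form and on what their members may tell each other. In the fine
core of Wilson \cite{Wilson}, a coalition forms at the interim stage, may pool
its information, and blocks on an event that all its members then recognize.
In the ex-post core, studied by Einy, Moreno and Shitovitz \cite{EMSa,EMSb},
it blocks after the state has become known. A coalition that could block ex
post may be unable to recognize the states in which it could do so. Thus a
fine core allocation need not be an ex-post core allocation.

\medskip
Einy et al.\ \cite{EMSa} proved that the fine core is nevertheless contained
in the ex-post core of an atomless economy with finitely many states, and that
this fails with finitely many traders. Bhowmik and Cao \cite{BC11} extended
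the inclusion to ordered Banach spaces of commodities and to mixed economies
with at least two large agents, all identical. This is the hypothesis of
Shitovitz's equivalence theorem \cite{Shitovitz}.

\medskip
The closest work to ours is the later paper \cite{BC} of Bhowmik and Cao,
which builds on \cite{BCY} and allows a general probability space of states.
It has two main results. The ex-post core is non-empty if all utility
functions are strictly quasi-concave \cite[Theorem 3.2]{BC}. It contains the
fine core if there are finitely many information partitions, which jointly
generate all events, and the large agents are either absent, or identical and
at least two in number \cite[Theorem 4.6]{BC}. The paper closes by asking
whether the inclusion survives with one large agent, or with two large agents
whose characteristics differ.

\medskip
Our aim is to improve both results. Theorem \ref{thm:exist} proves
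non-emptiness with no convexity for small agents and only quasi-concavity for
large ones. Our main result, Theorem \ref{thm:main}, concerns the inclusion.
It allows any family of private $\sigma$-algebras and any number of types of
large agents. We keep the assumptions of \cite[Theorem 4.6]{BC} on endowments
and utilities. To make sense of conditional expectations in this generality,
we take equivalent priors, jointly measurable allocations and blocking events
of positive probability, and the conclusion holds in almost every state. We
isolate a \emph{replacement condition} on weights, types and information, and
prove that it guarantees the inclusion. Conversely, suppose that there are
small agents, and that either there are finitely many large agents or one of
them is alone in his type. If the condition fails, then so does the inclusion
in some economy.

\medskip
When small agents are present, two special cases are easy to state. If no two
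large agents are required to be alike, the inclusion holds in all economies
exactly when the population can discern every event after any finite set of
large agents is removed (Corollary \ref{cor:NE}). If instead there are $m$
informed large agents of one type and $n$ uninformed ones of another, with
equal weights within types, and the small agents are uninformed, it holds in
all economies exactly when $1<\gcd(m,n)<m$ (Corollary \ref{cor:gcd}). We also
prove sufficiency under the original definitions of \cite{BC} (Theorem
\ref{thm:pointwise}), so that \cite[Theorem 4.6]{BC} becomes a special case.
Example \ref{ex:open} answers both parts of the question in \cite{BC}
negatively.

\medskip
The proof in \cite{BC} uses Vind's theorem \cite{Vind} to make a blocking
coalition so large that it holds every information partition. With infinitely
many partitions, size no longer ensures information. We show instead that any
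countable family of events known to the small agents is known to an
arbitrarily small group of them, which a blocking coalition can afford to
recruit. To recruit large agents we combine the mixing argument of Vind with
the choice of the worst treated members of each type, as in Debreu and Scarf
\cite{DS} and Shitovitz \cite{Shitovitz}. Conditions that split the large
agents into proportional groups were used in \cite{DGSV,Shitovitz} to study
prices supporting core allocations. Our non-exclusivity condition is an
analogue of that of Postlewaite and Schmeidler \cite{PS}.

\medskip
Section \ref{sec:model} sets out the model and studies pooled information.
Section \ref{sec:exist} treats non-emptiness of the ex-post core, and Section
\ref{sec:fine} its relation to the fine core. Section \ref{sec:end} records
what remains open.

\section{The Model and Pooled Information}\label{sec:model}

\subsection{The model}
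States of nature form a complete probability space $(\Omega,\F,\Pb)$, and
agents form a complete finite measure space $(T,\Sigma,\mu)$. Write
$T=T_0\cup T_1$, where $T_0$ is the atomless set of \emph{small agents} and
$T_1$ is the countable set of atoms, or \emph{large agents}. Each atom is
treated as a single point $t$ of weight $\mu(t)>0$. A \emph{coalition} is a
set $S\in\Sigma$ with $\mu(S)>0$. In $\R^\ell$, $x>0$ means $x\ge0$ and
$x\neq0$, while $x\gg0$ means that all coordinates are positive. We put
$\mathbf 1=(1,\dots,1)$ and
$\Delta_+=\{p\gg0:\langle p,\mathbf 1\rangle=1\}$, and write $\chi_D$ for the
indicator of $D$.

The \emph{characteristics} of agent $t$ are a $\sigma$-algebra
$\F_t\subseteq\F$, a utility function
$U(t,\cdot,\cdot):\Omega\times\R^\ell_+\to\R$, an endowment
$a(t,\cdot):\Omega\to\R^\ell_+$ and a prior $\Pb_t$ on $\F$. Nothing is assumed
about the measurability of $t\mapsto\F_t$. A \emph{market structure} is a list
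\[
\mathscr M=\{(\Omega,\F,\Pb);\ (T,\Sigma,\mu);\ (\F_t)_{t\in T};\ \mathscr T\},
\]
where $\mathscr T$ is a partition of $T_1$ into \emph{types}, on each of which
$\F_t$ is constant. An \emph{economy $\Ec$ on $\mathscr M$} is a choice of
$\ell$, $U$, $a$ and $(\Pb_t)$ such that large agents of the same type have
the same characteristics. If all types are singletons, this is no restriction.

We use the following assumptions. All but the last come from \cite{BC}.

\medskip\noindent
(A$_1$) $a$ is $\Sigma\otimes\F$-measurable and, for every $\omega$,
$a(\cdot,\omega)$ is integrable with $\int_Ta(\cdot,\omega)\,d\mu\gg0$.

\smallskip\noindent
(A$_1'$) (A$_1$) holds and, for every $\omega$, $a(\cdot,\omega)\gg0$
$\mu$-a.e.

\smallskip\noindent
(A$_2$) $U(\cdot,\cdot,x)$ is $\Sigma\otimes\F$-measurable for every $x$.

\smallskip\noindent
(A$_3$) Every $U(t,\omega,\cdot)$ is continuous, and
$U(t,\omega,x+y)>U(t,\omega,x)$ if $y>0$.

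\smallskip\noindent
(A$_4'$) $U(t,\omega,\cdot)$ is quasi-concave whenever $t\in T_1$.

\smallskip\noindent
(P) Every $\Pb_t$ has the same null events as $\Pb$.

\medskip
An \emph{assignment} is a function $f:T\times\Omega\to\R^\ell_+$ that is
integrable in $t$ for every $\omega$ and measurable in $\omega$ for every $t$.
It is an \emph{allocation} if
$\int_Tf(\cdot,\omega)\,d\mu=\int_Ta(\cdot,\omega)\,d\mu$ for every $\omega$.
\emph{Jointly measurable} means $\Sigma\otimes\F$-measurable. Let
$\Ec(\omega)$ be the complete information economy at $\omega$. A coalition $S$
\emph{blocks} $f(\cdot,\omega)$ if some integrable $g:S\to\R^\ell_+$ satisfies
$\int_Sg\,d\mu=\int_Sa(\cdot,\omega)\,d\mu$ and
$U(t,\omega,g(t))>U(t,\omega,f(t,\omega))$ a.e.\ on $S$. The core of
$\Ec(\omega)$ is denoted by $\mathbf C(\Ec(\omega))$. When a state is fixed,
we drop it from the notation.

The following fact is standard; compare \cite[Lemma 3.1]{BC11}.

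\begin{lemma}\label{lem:surplus}
Assume {\rm(A$_1'$)}, {\rm(A$_2$)} and {\rm(A$_3$)}. Fix a state, an
allocation $f$ and a coalition $S$. The following are equivalent.
\begin{itemize}
\item[(i)] $S$ blocks $f$.
\item[(ii)] Some integrable $g:S\to\R^\ell_+$ has $U(t,g(t))>U(t,f(t))$ a.e.\
and $\int_S(a-g)\,d\mu\gg0$.
\item[(iii)] Some integrable $g:S\to\R^\ell_+$ has $U(t,g(t))\ge U(t,f(t))$
a.e.\ and $\int_S(a-g)\,d\mu>0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ block via $g_0$. Put $g(t)=(1-1/k(t))g_0(t)$, where $k(t)$ is the
least positive integer for which this bundle is strictly preferred to $f(t)$.
Since $\int_Sg_0\,d\mu=\int_Sa\,d\mu\gg0$, we have
$\int_S(a-g)\,d\mu=\int_Sg_0/k\,d\mu\gg0$. So (i) implies (ii), which implies
(iii). Given (iii), sharing the surplus equally within $S$ yields (i).
\end{proof}

We shall also need a countable reduction. Each set in $\Sigma\otimes\F$ lies
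in the $\sigma$-algebra generated by countably many rectangles. Hence, under
(A$_1$)--(A$_3$), there are countably generated $\Sigma_0\subseteq\Sigma$ and
$\mathscr H\subseteq\F$ such that $a$ and all $U(\cdot,\cdot,x)$,
$x\in\mathbb Q^\ell_+$, are $\Sigma_0\otimes\mathscr H$-measurable. By
continuity, $U$ is then
$\Sigma_0\otimes\mathscr H\otimes\mathscr B(\R^\ell_+)$-measurable. We add to
the generators of $\Sigma_0$ each singleton of $T_1$ and, for each $n$, a
partition of $T_0$ into $n$ sets of equal measure. Then $\mu|_{\Sigma_0}$ is
atomless on $T_0$. We call $(\Sigma_0,\mathscr H)$ a \emph{countable
reduction}. It can be chosen so that a given jointly measurable allocation is
also $\Sigma_0\otimes\mathscr H$-measurable.

\subsection{The information pooled by a coalition}
For $D\subseteq T$, let $\mathscr I(D)$ be the $\sigma$-algebra generated by
the $\F_t$, $t\in D$, and the $\Pb$-null events. A null set of agents should
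add nothing to what a coalition knows, so for $S\in\Sigma$ we define
\[
\F_S=\bigcap\{\mathscr I(S\setminus N):\mu(N)=0\}.
\]
This is increasing in $S$. If there are finitely many information partitions,
each held by a measurable set of agents, then up to null events $\F_S$ is the
join of those held by a non-null part of $S$, as in \cite{BC,EMSa}.

For a different example, let $T=\Omega=[0,1]$ with Lebesgue measure, and let
agent $t$ know only whether $\omega\le t$. Then $\F_T=\F$, but no coalition
that omits an interval is fully informed, however large it is. The next lemma
is what lets us handle such cases.

\begin{lemma}\label{lem:small}
Let $Q\subseteq T_1$, and let $\mathscr H\subseteq\F_{T_0\cup Q}$ be a
countably generated $\sigma$-algebra. For every $\varepsilon>0$ there is a
measurable $D\subseteq T_0$ with $\mu(D)<\varepsilon$ and
$\mathscr H\subseteq\F_{D\cup Q}$.
\end{lemma}

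\begin{proof}
Fix $\Lambda\in\mathscr H$ and $\eta,\varepsilon'>0$. Call a finite set
$I\subseteq T_0$ \emph{good} if $\Pb(\Lambda\triangle\Lambda')<\eta$ for some
$\Lambda'\in\mathscr I(I\cup Q)$. Let $N$ be $\mu$-null. Then $\Lambda$ lies
in $\mathscr I((T_0\setminus N)\cup Q)$, which is generated by the algebra
$\bigcup_I\mathscr I(I\cup Q)$, with $I$ ranging over finite subsets of
$T_0\setminus N$. So every null set is disjoint from some good set.

There is a $k$ such that every null set is disjoint from a good set with at
most $k$ elements. Otherwise, for each $k$ some null set $N_k$ would meet all
good sets of size at most $k$, and the null set $\bigcup_kN_k$ would meet all
good sets.

Partition $T_0$ into finitely many measurable cells, so small that every union
of at most $k$ cells has measure less than $\varepsilon'$. We claim that one
such union $D'$ has the property that $D'\setminus N$ contains a good set for
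every null $N$. If not, each of these finitely many unions admits a null set
meeting all the good sets that it contains. Every good set of size at most $k$
lies in one of the unions. So a single null set would meet all such good sets,
contrary to the choice of $k$.

Now let $(\Lambda_i)_{i\ge1}$ generate $\mathscr H$. For $i,j\ge1$ obtain
$D_{ij}$ from the claim with $\Lambda=\Lambda_i$, $\eta=1/j$ and
$\varepsilon'=2^{-i-j}\varepsilon$. Put $D=\bigcup_{i,j}D_{ij}$, so that
$\mu(D)<\varepsilon$. For every null $N$, each $\Lambda_i$ is a limit in
probability of events in $\mathscr I((D\setminus N)\cup Q)$. This
$\sigma$-algebra contains the null events, and hence contains $\Lambda_i$.
\end{proof}

\section{The Ex-post Core and Walrasian Allocations}\label{sec:exist}

\begin{definition}[\cite{EMSb}]
An allocation $f$ is \emph{ex-post blocked} by a coalition $S$ if there are a
state $\omega$ and an assignment $g$ such that $S$ blocks $f(\cdot,\omega)$
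via $g(\cdot,\omega)$. The \emph{ex-post core} $\mathbf C(\Ec)$ consists of
the allocations that no coalition ex-post blocks.
\end{definition}

An assignment may be constant in $\omega$. Hence an allocation $f$ belongs to
$\mathbf C(\Ec)$ if and only if $f(\cdot,\omega)\in\mathbf C(\Ec(\omega))$ for
every $\omega$. This part of \cite[Theorem 3.2]{BC} thus needs no convexity.
We now remove strict quasi-concavity from the other part.

\begin{theorem}\label{thm:exist}
Assume {\rm(A$_1$)--(A$_3$)} and {\rm(A$_4'$)}. There are a measurable
$\pi:\Omega\to\Delta_+$ and a jointly measurable allocation $f$ such that
$(f(\cdot,\omega),\pi(\omega))$ is a Walrasian equilibrium of $\Ec(\omega)$
for every $\omega$. In particular, $\mathbf C(\Ec)\neq\emptyset$.
\end{theorem}

In \cite{BC} the allocation is measurable because demand is single-valued. We
instead choose representatives of $L_1$-classes measurably. This is a standard
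device; for related parametrized selection theorems see
\cite{Artstein,Mertens}. We use two published results.
\begin{itemize}
\item[(a)] An exchange economy with a finite measure space of agents,
measurable, continuous and strictly monotone preferences that are convex on
atoms, and a strictly positive aggregate endowment has a Walrasian equilibrium
with strictly positive prices \cite[p.~151, Theorem 2]{Hildenbrand}.
\item[(b)] A correspondence from a complete probability space to a Polish
space with non-empty values and a measurable graph has an everywhere defined
measurable selection \cite[Theorem III.22]{CV}.
\end{itemize}

\begin{proof}[Proof of Theorem \ref{thm:exist}]
Take a countable reduction, and let $L$ be the positive cone of
$L_1(T,\Sigma_0,\mu;\R^\ell)$. It is a Polish space. Choose
$\Sigma_0$-measurable functions $x_k:T\to\R^\ell_+$, $k\ge1$, whose classes
are dense in $L$. For $x\in L$ let $k_n(x)$ be the least $k$ with
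$\|x-x_k\|_1<2^{-n}$. Put $e(t,x)=\lim_nx_{k_n(x)}(t)$ when this limit exists
in $\R^\ell$, and $e(t,x)=0$ otherwise. Then $e$ is
$\Sigma_0\otimes\mathscr B(L)$-measurable. Since the errors $2^{-n}$ are
summable, $e(\cdot,x)$ represents $x$ for every $x\in L$.

By (A$_3$), the largest utility affordable at $p\in\Delta_+$ is
\[
V(t,\omega,p)=\sup\left\{U\left(t,\omega,
\frac{\langle p,a(t,\omega)\rangle}{\langle p,y\rangle}\,y\right):
y\in\mathbb Q^\ell_+\setminus\{0\}\right\},
\]
which is measurable in $(t,\omega,p)$. Let $W$ be the set of
$(\omega,p,x)\in\Omega\times\Delta_+\times L$ such that
$\int_Tx\,d\mu=\int_Ta(\cdot,\omega)\,d\mu$ and
\[
\mu\{t:\langle p,e(t,x)-a(t,\omega)\rangle>0\ \text{ or }\
U(t,\omega,e(t,x))<V(t,\omega,p)\}=0.
\]
By Tonelli's theorem, $W\in\F\otimes\mathscr B(\Delta_+\times L)$. The atoms
of $(T,\Sigma_0,\mu)$ are the large agents, so (a) shows that every
$\omega$-section of $W$ is non-empty. By (b) there is a measurable selection
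$\omega\mapsto(\pi(\omega),x(\omega))$. Put $f(t,\omega)=e(t,x(\omega))$. This
pair is as required, and $f\in\mathbf C(\Ec)$ because Walrasian allocations
lie in the core.
\end{proof}

\section{The Fine Core and the Replacement Condition}\label{sec:fine}

\subsection{The main result}
We use the following form of Wilson's definition. Conditional expectations are
taken in the generalized sense
$\Ex_t[X|\mathscr G]=\Ex_t[X^+|\mathscr G]-\Ex_t[X^-|\mathscr G]$, wherever
both terms are finite. Thus $\Ex_t[X|\mathscr G]=X$ for every real
$\mathscr G$-measurable $X$. The symbol $\Ex$ refers to $\Pb$.

\begin{definition}\label{def:fine}
A jointly measurable allocation $f$ is \emph{fine blocked} by a coalition $S$
if there are a jointly measurable allocation $g$, $\sigma$-algebras
$\mathscr G_t$ with $\F_t\subseteq\mathscr G_t\subseteq\F_t\vee\F_S$ for
$t\in S$, and an event $\Omega_0\in\bigcap_{t\in S}\mathscr G_t$ with
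$\Pb(\Omega_0)>0$, such that
\begin{itemize}
\item[(i)] $\int_Sg(\cdot,\omega)\,d\mu=\int_Sa(\cdot,\omega)\,d\mu$ for all
$\omega\in\Omega_0$;
\item[(ii)] for a.e.\ $t\in S$, almost surely on $\Omega_0$,
\[
\Ex_t[U(t,\cdot,g(t,\cdot))|\mathscr G_t]>
\Ex_t[U(t,\cdot,f(t,\cdot))|\mathscr G_t].
\]
\end{itemize}
The \emph{fine core} $\mathbf C^{fine}(\Ec)$ consists of the jointly
measurable allocations that no coalition fine blocks.
\end{definition}

For finitely many states, all of positive probability, and measurable
$t\mapsto\F_t$, this is the fine core of \cite{BC,EMSa}. Note that always
$\Omega_0\in\F_S$. Indeed, for a null $N$ and $t\in S\setminus N$ we have
$\mathscr G_t\subseteq\mathscr I(S\setminus N)$.

Call $\Ec$ \emph{admissible} if it satisfies (A$_1'$), (A$_2$), (A$_3$),
(A$_4'$) and (P). Say that it has the \emph{inclusion property} if every
$f\in\mathbf C^{fine}(\Ec)$ satisfies
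$f(\cdot,\omega)\in\mathbf C(\Ec(\omega))$ for $\Pb$-almost every $\omega$. By
Theorem \ref{thm:exist}, for admissible $\Ec$ this says that every fine core
allocation agrees with a member of $\mathbf C(\Ec)$ outside a null event.

A set $J\subseteq T_1$ is \emph{informative} if $\F_{T\setminus K}=\F$ for
every finite, possibly empty, $K\subseteq T_1\setminus J$. When $T_1$ is
finite, this means $\F_{T_0\cup J}=\F$. Supersets of informative sets are
informative. Also, $\F_{T_0\cup J}$ depends only on the types that $J$ meets.
Therefore
\begin{equation}\label{eq:alltypes}
\text{if $\F_T=\F$, every $J\subseteq T_1$ that meets all types is informative.}
\end{equation}

We introduce two conditions on a market structure, \emph{non-exclusivity} and
\emph{replacement}.

\medskip\noindent
(NE) $\F_{T\setminus K}=\F$ for every finite $K\subseteq T_1$.

\medskip\noindent
(RP) $\F_T=\F$, and for every non-informative $J\subseteq T_1$ and every
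$h:T_1\to\R$ there are $J'\subseteq T_1$, $\theta>0$ and $\lambda\ge0$ with
$\theta+\lambda\le1$ such that $w=\theta+\lambda\chi_J$ satisfies
\begin{align}
\mu(J'\cap C)&=\int_Cw\,d\mu&&(C\in\mathscr T),\label{eq:mass}\\
\mu(J'\cap C\cap\{h>c\})&\le\int_{C\cap\{h>c\}}w\,d\mu
&&(C\in\mathscr T,\ c\in\R),\label{eq:order}
\end{align}
and either $\lambda>0$ or at least one inequality in \eqref{eq:order} is
strict.

\medskip
Here $h$ stands for the utility levels of the large agents. The weights $w$
describe a fraction $\theta$ of all large agents together with a further
fraction $\lambda$ of $J$. The condition asks for an actual set $J'$ with the
same composition by types whose members are no better off. Under (NE) every
$J$ is informative, so (NE) implies (RP).

\begin{theorem}\label{thm:main}
Let $\mathscr M$ be a market structure.
\begin{itemize}
\item[(i)] If $\mathscr M$ satisfies {\rm(RP)}, every admissible economy on
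$\mathscr M$ has the inclusion property. If $\mathscr M$ satisfies {\rm(NE)},
this remains true without {\rm(A$_4'$)}.
\item[(ii)] Suppose that $\mu(T_0)>0$, and that either $T_1$ is finite or some
type is a singleton. If {\rm(RP)} fails, some admissible economy on
$\mathscr M$ lacks the inclusion property. It can be chosen with the common
prior $\Pb$, concave utilities and state-independent endowments.
\end{itemize}
\end{theorem}

\subsection{Sufficiency}
We first replace a blocking coalition by one whose large agents are
informative.

\begin{lemma}\label{lem:replace}
Assume {\rm(A$_1'$)}, {\rm(A$_2$)}, {\rm(A$_3$)}, {\rm(A$_4'$)} and
{\rm(RP)}. If an allocation $f$ is blocked at some state, then it is blocked
at that state by a coalition $S'$ such that $S'\cap T_1$ is informative.
\end{lemma}

\begin{proof}
Fix the state. Let $S$ block $f$, and suppose that $J=S\cap T_1$ is not
informative. Take $g$ as in Lemma \ref{lem:surplus}(ii). Apply (RP) to $J$ and
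$h(t)=U(t,f(t))$, obtaining $J'$, $\theta$, $\lambda$ and $w$. For $t\in T_1$
put
\[
y(t)=\frac{\theta f(t)+\lambda\chi_J(t)g(t)}{w(t)}.
\]
By (A$_4'$), $U(t,y(t))\ge h(t)$.

For each type $C$, the measures $\mu|_{J'\cap C}$ and $w\mu|_C$ have the same
mass by \eqref{eq:mass}. By \eqref{eq:order}, the distribution of $h$ under
the first is stochastically below its distribution under the second. Couple
these distributions by their quantiles, and split mass proportionally within
level sets of $h$. This gives numbers $\nu(s,t)\ge0$, for $s\in J'$ and
$t\in T_1$, such that
\[
\sum_t\nu(s,t)=\mu(s),\qquad\sum_s\nu(s,t)=w(t)\mu(t),
\]
and $\nu(s,t)>0$ only if $s$ and $t$ have the same type and $h(s)\le h(t)$. If
some inequality in \eqref{eq:order} is strict, the two distributions differ
for that type, so $\nu(s,t)>0$ for some pair with $h(s)<h(t)$.

Suppose that $\nu(s,t)>0$ and $h(s)<h(t)$. Then $U(s,y(t))>h(s)\ge U(s,0)$.
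Hence $y(t)>0$, and we can choose $\rho(s,t)\in(0,1)$ with
$U(s,\rho(s,t)y(t))\ge h(s)$. For all other pairs put $\rho(s,t)=1$. Define
\[
x(s)=\frac1{\mu(s)}\sum_t\nu(s,t)\rho(s,t)y(t)\qquad(s\in J').
\]
The series converge because $wy$ is integrable on $T_1$. The set
$\{z:U(s,z)\ge h(s)\}$ is closed and convex, so it contains $x(s)$.

By Lyapunov's theorem, split $S\cap T_0$ into three parts carrying the
fractions $\theta$, $\lambda$ and $1-\theta-\lambda$ of the integral of
$(a-f,a-g)$. Also take a part of $T_0\setminus S$ carrying the fraction
$\theta$ of the integral of $a-f$. We obtain disjoint $D_1\subseteq T_0$ and
$D_2\subseteq S\cap T_0$ with
\[
\int_{D_1}(a-f)\,d\mu=\theta\int_{T_0}(a-f)\,d\mu,\qquad
\int_{D_2}(a-g)\,d\mu=\lambda\int_{S\cap T_0}(a-g)\,d\mu.
\]
Put $x=f$ on $D_1$, $x=g$ on $D_2$, and $S'=D_1\cup D_2\cup J'$. Since $a$ is
constant on types,
\begin{align*}
\int_{S'}(a-x)\,d\mu={}&\theta\int_T(a-f)\,d\mu+\lambda\int_S(a-g)\,d\mu\\
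&+\sum_{s,t}\nu(s,t)(1-\rho(s,t))y(t).
\end{align*}
The first term is zero. The other two are non-negative, and the last clause of
(RP) makes one of them non-zero. By Lemma \ref{lem:surplus}, $S'$ blocks $f$.
Finally, $J'$ meets every type because $\theta>0$, so it is informative by
\eqref{eq:alltypes}.
\end{proof}

The coalition just found depends on the state. To find one that works on an
event of positive probability, we reduce to countably many candidates. Fix a
jointly measurable allocation $f$ and a countable reduction
$(\Sigma_0,\mathscr H)$ for which $f$ is measurable. Let $\mathscr A$ be a
countable algebra that generates $\Sigma_0$ and contains $T_0$ and every
singleton of $T_1$. For $x\in\mathbb Q^\ell_+$ define
\[
f_x(t,\omega)=\begin{cases}
x,&\text{if }U(t,\omega,x)>U(t,\omega,f(t,\omega)),\\
f(t,\omega),&\text{otherwise.}\end{cases}
\]
Note that $f_0=f$. A \emph{plan} is a finite family $P=(S_i,x_i)_i$ with
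disjoint $S_i\in\mathscr A$ and $x_i\in\mathbb Q^\ell_+$. Put
\[
S_P=\bigcup_iS_i,\qquad
d_P(\omega)=\sum_i\int_{S_i}(a(\cdot,\omega)-f_{x_i}(\cdot,\omega))\,d\mu.
\]
There are countably many plans, and each $d_P$ is $\mathscr H$-measurable.

\begin{lemma}\label{lem:plans}
Assume {\rm(A$_1'$)}, {\rm(A$_2$)} and {\rm(A$_3$)}. If $S$ blocks
$f(\cdot,\omega)$, then some plan $P$ has $S_P\supseteq S\cap T_1$ and
$d_P(\omega)\gg0$.
\end{lemma}

\begin{proof}
Fix $\omega$ and take $g$ as in Lemma \ref{lem:surplus}(ii). Enumerate
$\mathbb Q^\ell_+$ as $x_0=0,x_1,x_2,\dots$. Replace $g(t)$ by the first $x_i$
within distance $\varepsilon$ of $g(t)$ that is strictly preferred to $f(t)$.
For small $\varepsilon$ we still have $\int_S(a-g)\,d\mu\gg0$. Let
$S_i=\{t\in S:g(t)=x_i\}$ for $1\le i\le k$, let $S_0$ be the rest of $S$, and
put $\psi_i=a-f_{x_i}$. For large $k$, dominated convergence gives
\begin{equation}\label{eq:plan}
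\sum_{i=0}^k\int_{S_i}\psi_i\,d\mu\gg0.
\end{equation}
The $\psi_i$ are integrable and $\Sigma_0$-measurable. It remains to move the
$S_i$ into $\mathscr A$.

On $T_0$, approximate all $\psi_i$ in $L_1$ by functions constant on the cells
of one finite $\Sigma_0$-partition. Since $\mu|_{\Sigma_0}$ is atomless there,
in each cell we can replace the traces of the $S_i$ by disjoint
$\Sigma_0$-sets of the same measures. Then approximate the resulting sets in
measure by disjoint members of $\mathscr A$ contained in $T_0$. On $T_1$, take
a large finite $K\subseteq T_1$, keep the sets $S_i\cap K$, and assign all of
$T_1\setminus K$ to $S_0$. Each of these steps changes the sum in
\eqref{eq:plan} by as little as we wish, and none removes a large agent from
the union of the $S_i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $f$ be a jointly measurable allocation, and suppose that
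\[
B=\{\omega:f(\cdot,\omega)\notin\mathbf C(\Ec(\omega))\}
\]
is not a null event. By Lemmas \ref{lem:replace} and \ref{lem:plans}, $B$ is
covered by the countably many events $\{d_P\gg0\}$ with $S_P\cap T_1$
informative. Under (NE), Lemma \ref{lem:replace} is not needed for this, and
it is the only place where (A$_4'$) is used. Fix a plan $P=(S_i,x_i)_i$ such
that $J=S_P\cap T_1$ is informative and $\Pb(d_P\gg0)>0$.

For each $n$ choose a finite $K_n\subseteq T_1\setminus J$ such that
$Q_n=T_1\setminus K_n$ satisfies $\mu(Q_n\setminus J)<1/n$. Since $J$ is
informative, $\F_{T_0\cup Q_n}=\F$. Lemma \ref{lem:small} gives
$D_n\subseteq T_0$ with $\mu(D_n)<1/n$ and
$\mathscr H\subseteq\F_{D_n\cup Q_n}$. Put $S^n=S_P\cup D_n\cup Q_n$ and
\[
d_n(\omega)=d_P(\omega)+
\int_{S^n\setminus S_P}(a(\cdot,\omega)-f(\cdot,\omega))\,d\mu.
\]
As $\mu(S^n\setminus S_P)<2/n$, we have $d_n(\omega)\to d_P(\omega)$ for every
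$\omega$. So for some $n$ the event $\Omega_0=\{d_n\gg0\}\in\mathscr H$ has
positive probability. Define
\[
g(t,\omega)=\begin{cases}
f_{x_i}(t,\omega)+d_n(\omega)/\mu(S^n),&t\in S_i,\ \omega\in\Omega_0,\\
f(t,\omega)+d_n(\omega)/\mu(S^n),&t\in S^n\setminus S_P,\ \omega\in\Omega_0,\\
a(t,\omega),&\text{otherwise.}\end{cases}
\]
This is a $\Sigma\otimes\mathscr H$-measurable allocation. It is feasible for
$S^n$, and it is strictly preferred to $f$ at every point of
$S^n\times\Omega_0$. Let $\mathscr G_t=\F_t\vee\F_{S^n}$, which contains
$\mathscr H$. The variables $U(t,\cdot,g(t,\cdot))$ and
$U(t,\cdot,f(t,\cdot))$ are $\mathscr H$-measurable, so they equal their
conditional expectations given $\mathscr G_t$. Hence $S^n$ fine blocks $f$.
\end{proof}

\subsection{Necessity}
We start with two observations. First, suppose that $R\in\Sigma$ and
$\F_R\neq\F$. Then there are an event $\Lambda$ and $q\in(0,1)$ such that
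\begin{equation}\label{eq:hidden}
\Pb(\Lambda)>0\quad\text{and}\quad\Pb(\Lambda|\F_R)\le q\ \text{ a.s.}
\end{equation}
Indeed, take $\Lambda_0\in\F\setminus\F_R$ and $Y=\Pb(\Lambda_0|\F_R)$. If
$Y=1$ a.s.\ on $\Lambda_0$, then $\Ex Y=\Pb(\Lambda_0)$ forces
$Y=\chi_{\Lambda_0}$ a.s., and so $\Lambda_0\in\F_R$. Therefore
$\Lambda=\Lambda_0\cap\{Y\le q\}$ works for some $q<1$.

Second, in each economy below the prior is $\Pb$, the functions $a$ and
$U(t,\omega,f(t,\omega))$ are bounded, and $U$ is bounded below. If $S$ fine
blocks $f$ via $g$ on $\Omega_0$, then $g$ is integrable on
$S\times\Omega_0$ by Tonelli's theorem. Integrating Definition
\ref{def:fine}(ii) over $\Omega_0$ gives
\begin{equation}\label{eq:gain}
\Ex\big[\chi_{\Omega_0}\big(U(t,\cdot,g(t,\cdot))-U(t,\cdot,f(t,\cdot))\big)\big]>0
\quad\text{for a.e.\ }t\in S.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
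There are three cases. In the first two, $\ell=2$ and every agent has the
state-independent utility
\[
u(x)=\tfrac14(\sqrt{x_1}+\sqrt{x_2})^2.
\]
It is strictly increasing, concave, strictly quasi-concave and homogeneous of
degree one, with $u(\mathbf 1)=1$ and $u(x)\le(x_1+x_2)/2$. The allocation has
the form $f(t,\omega)=\xi(t,\omega)\mathbf 1$. Jensen's inequality and
homogeneity give $\int_Su(g)\,d\mu\le u(\int_Sg\,d\mu)$. So by
\eqref{eq:gain}, fine blocking by $S$ on $\Omega_0$ implies
\begin{equation}\label{eq:TU}
\Ex[\chi_{\Omega_0}\Gamma_S]<0,\quad\text{where}\quad
\Gamma_S(\omega)=\int_S\xi(\cdot,\omega)\,d\mu-u\Big(\int_Sa\,d\mu\Big).
\end{equation}

\medskip\noindent
\emph{Case 1: $\F_T\neq\F$.}
Take $\Lambda\in\F\setminus\F_T$ and put
$Z=\chi_\Lambda-\Pb(\Lambda|\F_T)$, with $|Z|\le1$. Let $\zeta$ equal $1$ and
$-1$ on two halves of $T_0$ of equal measure, and $0$ on $T_1$. Put
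$a=\mathbf 1$ and $\xi(t,\omega)=1+\zeta(t)Z(\omega)$. Then
$\Gamma_S=Z\int_S\zeta\,d\mu$, which has integral zero over every
$\Omega_0\in\F_T$. So $f\in\mathbf C^{fine}(\Ec)$. At each state of the
non-null event $\{Z\neq0\}$, one half of $T_0$ blocks $f$ with its endowments.

\medskip\noindent
\emph{Case 2: some type is a singleton $\{A\}$.}
Since (RP) fails, so does (NE). Choose a finite $K\subseteq T_1$ such that
$R=T\setminus K$ has $\F_R\neq\F$. Enlarging $K$, we may assume $A\in K$. Take
$\Lambda$ and $q$ as in \eqref{eq:hidden}. Choose $\gamma,\gamma'\in(0,1)$
with $\gamma'\mu(A)=\gamma\mu(T\setminus\{A\})$, and put
\[
a(A)=(1-\gamma',1+\gamma'),\qquad a(t)=(1+\gamma,1-\gamma)\quad(t\neq A).
\]
Then $\int_Ta\,d\mu=\mu(T)\mathbf 1$. Let
$\eta=1-u(1+\gamma,1-\gamma)\in(0,1)$, and choose $\delta\in(\eta,1)$ so close
to $\eta$ that
\begin{equation}\label{eq:delta}
\delta q\le\eta,\qquad(\delta-\eta)\mu(R)\le\eta\mu(t)\quad(t\in K).
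\end{equation}
Put $\xi=1$ outside $\Lambda$. On $\Lambda$, let $\xi$ equal $1-\delta$ on
$R$, $1$ on $K\setminus\{A\}$, and $1+\delta\mu(R)/\mu(A)$ at $A$. Then $f$ is
an allocation. Since $1-\eta>1-\delta$, the coalition $T_0$ blocks it with its
endowments at every state in $\Lambda$.

We check that \eqref{eq:TU} is impossible. If $A\in S$, then
$\int_S\xi\,d\mu\ge\mu(S)\ge u(\int_Sa\,d\mu)$, so $\Gamma_S\ge0$. If
$A\notin S$, then
\[
\Gamma_S=\eta\mu(S)-\delta\mu(S\cap R)\chi_\Lambda.
\]
When $S$ meets $K$, this is non-negative by \eqref{eq:delta}. When
$S\subseteq R$, we have $\Omega_0\in\F_R$, and therefore
$\Ex[\chi_{\Omega_0}\Gamma_S]\ge\mu(S)(\eta-\delta q)\Pb(\Omega_0)\ge0$. Thus
$f\in\mathbf C^{fine}(\Ec)$.

\medskip\noindent
\emph{Case 3: $T_1$ is finite and $\F_T=\F$.}
Let $J$ and $h$ violate (RP). Put $S^*=T_0\cup J$, let $K$ be the union of the
types that miss $J$, and put $R=T\setminus K$. Then
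$\F_R=\F_{S^*}\neq\F$, so $K\neq\emptyset$. Take $\Lambda$ and $q$ as in
\eqref{eq:hidden}.

Let $X$ be the finite-dimensional space of functions $r:T\to\R$ that are
constant on $T_0$ and on each set $C\cap\{h=c\}$, $C\in\mathscr T$. Let $\Pi$
be the set of pairs $(s,t)$ of large agents of the same type with $h(s)<h(t)$.

\medskip\noindent
{\bf Claim.} \emph{For every $J'\subseteq T_1$ that meets $K$, there is
$r\in X$ such that $r(s)<r(t)$ for all $(s,t)\in\Pi$ and}
\[
\int_{S^*}r\,d\mu<0,\quad\int_Tr\,d\mu\le0,\quad
\int_{J'}r\,d\mu\ge0,\quad\int_{T_0\cup J'}r\,d\mu\ge0.
\]

Suppose not. Motzkin's transposition theorem \cite[Chapter 7]{Schrijver} says
that if a finite homogeneous system $L_i(r)<0$, $M_j(r)\le0$ has no solution,
then some non-negative combination of the $L_i$ and $M_j$ vanishes, with a
positive coefficient on some $L_i$. So there are non-negative numbers
$\lambda,\theta,\kappa_1,\kappa_2$ and $\beta_{st}$, with $\lambda$ and the
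$\beta_{st}$ not all zero, such that for every $r\in X$,
\begin{multline*}
\lambda\int_{S^*}r\,d\mu+\theta\int_Tr\,d\mu
-\kappa_1\int_{J'}r\,d\mu-\kappa_2\int_{T_0\cup J'}r\,d\mu\\
=\sum_{(s,t)\in\Pi}\beta_{st}(r(t)-r(s)).
\end{multline*}
Taking $r=\chi_{T_0}$ gives $\lambda+\theta=\kappa_2$. If
$\kappa_1=\kappa_2=0$, then $\lambda=\theta=0$, and taking $r=h$, extended by
zero, makes all $\beta_{st}$ zero. This is excluded, so we may normalize
$\kappa_1+\kappa_2=1$. Then $\lambda+\theta\le1$. Taking $r=\chi_C$ gives
\eqref{eq:mass}, and taking $r=\chi_{C\cap\{h>c\}}$ gives \eqref{eq:order}. If
$\beta_{st}>0$, the inequality for the type of $s$ and $c=h(s)$ is strict.
Finally, \eqref{eq:mass} for a type $C\subseteq K$ that meets $J'$ gives
$\theta>0$. This contradicts the choice of $J$ and $h$, and proves the Claim.

\medskip
Let $r_1,\dots,r_{\ell-1}$ be functions given by the Claim, one for each $J'$
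meeting $K$, with $r_1$ corresponding to $J'=T_1$. Choose also $r_\ell\in X$
with values in $[-1,0)$ and $r_\ell(s)<r_\ell(t)$ for $(s,t)\in\Pi$. Put
$z_n=0$ for $n<\ell$, and
\[
z_\ell(t,\omega)=\frac1{1-q}\begin{cases}
\chi_{\Omega\setminus\Lambda}(\omega),&t\in R,\\
-\mu(R)/\mu(K),&t\in K.\end{cases}
\]
The functions $b_n(t,\omega)=r_n(t)+z_n(t,\omega)$ have these properties.
\begin{itemize}
\item[(1)] $\int_Tb_n(\cdot,\omega)\,d\mu\le0$ for all $n$ and $\omega$, with
equality for $n=1$.
\item[(2)] $\int_{S^*}b_n(\cdot,\omega)\,d\mu<0$ for all $n$ and all
$\omega\in\Lambda$.
\item[(3)] If $S$ meets $K$, some $n<\ell$ has
$\int_Sb_n(\cdot,\omega)\,d\mu\ge0$ for all $\omega$.
\item[(4)] $\Ex[b_\ell(t,\cdot)|\F_R]\ge0$ for every $t\in R$.
\end{itemize}
Properties (1) and (2) follow from the definitions and $S^*\subseteq R$, and
(4) follows from \eqref{eq:hidden}. For (3), take the $r_n$ corresponding to
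$J'=S\cap T_1$. Its integral over $S$ is a convex combination of its integrals
over $J'$ and $T_0\cup J'$.

We now build utilities. Given a type, let $t_1,\dots,t_d$ represent its level
sets of $h$ in increasing order. Choose successively $v_1<\dots<v_d$ so that,
for every $n$, the positive slopes
\[
\frac{v_{k+1}-v_k}{r_n(t_{k+1})-r_n(t_k)}
\]
are non-increasing in $k$. For $t$ in this type, let $\varphi_{t,n}:\R\to\R$
interpolate the points $(r_n(t_k),v_k)$ linearly, continued with the first and
last slopes, or with slope one if $d=1$. Let $v(t)=v_k$ when $h(t)=h(t_k)$.
Treat $T_0$ in the same way, with $d=1$. Each $\varphi_{t,n}$ is concave and
strictly increasing, and
\[
\varphi_{t,n}(r_n(t))=v(t)\qquad(t\in T,\ 1\le n\le\ell).
\]
Choose a basis $p_1,\dots,p_\ell$ of $\R^\ell$ consisting of strictly positive
vectors. Give every agent the same constant endowment $a\gg0$, and put
\[
U(t,\omega,x)=\min_{1\le n\le\ell}
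\varphi_{t,n}\big(\langle p_n,x-a\rangle-z_n(t,\omega)\big).
\]
These utilities are continuous, concave, strictly increasing and constant on
types. So we have an admissible economy on $\mathscr M$.

For $D\in\{T,S^*\}$, define $f^D$ by the equations
\[
\langle p_n,f^D(t,\omega)-a\rangle
=b_n(t,\omega)-\frac1{\mu(D)}\int_Db_n(\cdot,\omega)\,d\mu
\qquad(1\le n\le\ell).
\]
Then $\int_D(f^D(\cdot,\omega)-a)\,d\mu=0$. The functions $f^D-a$ take
finitely many values, which do not depend on $a$. We take $a$ so large that
both $f^D$ are non-negative. Thus $f=f^T$ is an allocation, and (1) gives
$U(t,\omega,f(t,\omega))=v(t)$. By (2),
$U(t,\omega,f^{S^*}(t,\omega))>v(t)$ for $\omega\in\Lambda$. So $S^*$ blocks
$f$ at every state in $\Lambda$.

It remains to show that $f\in\mathbf C^{fine}(\Ec)$. Let $\alpha_n(t)>0$ be
the right derivative of $\varphi_{t,n}$ at $r_n(t)$. It does not depend on
$\omega$, and concavity gives
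\[
U(t,\omega,x)-v(t)\le
\alpha_n(t)\big(\langle p_n,x-a\rangle-b_n(t,\omega)\big).
\]
Suppose that $S$ fine blocks $f$ via $g$ on $\Omega_0$. Insert this bound in
\eqref{eq:gain}, divide by $\alpha_n(t)$, and integrate over $S$. Since $g$ is
feasible for $S$ on $\Omega_0$, we get
\[
\Ex\Big[\chi_{\Omega_0}\int_Sb_n\,d\mu\Big]<0\qquad\text{for every }n.
\]
If $S$ meets $K$, this contradicts (3). If $S\subseteq R$, then
$\Omega_0\in\F_R$, and it contradicts (4).
\end{proof}

\subsection{Consequences and examples}
We first take large agents with unrestricted characteristics.

\begin{corollary}\label{cor:NE}
Let $\mu(T_0)>0$, and suppose that $T_1=\emptyset$ or that some type is a
singleton. Every admissible economy on $\mathscr M$ has the inclusion property
if and only if {\rm(NE)} holds. When $T_1$ is finite, {\rm(NE)} says that
$\F_{T_0}=\F$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main}, it suffices to show that (RP) implies (NE). This is
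clear if $T_1=\emptyset$. Otherwise, if (NE) fails, apply (RP) to
$J=\emptyset$ and a constant $h$. No inequality in \eqref{eq:order} is strict,
so $\lambda>0$ and $0<\theta<1$. Then \eqref{eq:mass} fails for a singleton
type.
\end{proof}

When large agents hold exclusive information, their numbers matter.

\begin{corollary}\label{cor:gcd}
Let $\mu(T_0)>0$, and let there be exactly two types $C_1$ and $C_2$, with
$m\ge1$ and $n\ge1$ members and equal weights within each type. Suppose that
$\F_{T_0\cup C_1}=\F$ and $\F_{T_0\cup C_2}\neq\F$. Every admissible economy
on $\mathscr M$ has the inclusion property if and only if $1<\gcd(m,n)<m$.
\end{corollary}

\begin{proof}
The non-informative sets are the subsets of $C_2$. Since weights are equal and
$w\le1$, a set consisting of the lowest ranked members of each type satisfies
\eqref{eq:order} whenever it satisfies \eqref{eq:mass}. For constant $h$, (RP)
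requires $\lambda>0$. Writing $\theta=i/m$ and $j=|J|$, we see that (RP) holds
if and only if, for each $0\le j\le n$, there are an integer $1\le i<m$ and
$\lambda\in(0,1-i/m]$ such that $ni/m+j\lambda$ is an integer. For $j=0$ this
means $\gcd(m,n)>1$. For $j=1$ it is impossible if $m$ divides $n$. If $m$
does not divide $n$, then $i=1$ and $\lambda=(\lceil n/m\rceil-n/m)/j$ work
for every $j\ge1$. Now apply Theorem \ref{thm:main}.
\end{proof}

So four informed and two uninformed large agents guarantee the inclusion,
while two informed and four uninformed ones do not.

\medskip
We next return to the \emph{setting of} \cite[Section 4]{BC}. There $T$ is
divided into coalitions $T^1,\dots,T^k$, and the agents in $T^i$ have the
information partition $\mathscr Q_i$. The $\sigma$-algebra $\F_S$ is generated
by the common refinement of the $\mathscr Q_i$ with $\mu(S\cap T^i)>0$, and
$\F_T=\F$. Priors are arbitrary, and allocations need not be jointly
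measurable. A blocking event need only be non-empty. The blocking inequality
must hold at each of its states for almost every member of the coalition, with
$\Ex_t[\,\cdot\,|\F]$ taken to be the identity. We read (NE) and (RP) with
this $\F_S$.

\begin{theorem}\label{thm:pointwise}
In the setting of \cite[Section 4]{BC}, assume {\rm(A$_1'$)}, {\rm(A$_2$)} and
{\rm(A$_3$)}. If {\rm(NE)} holds, or if {\rm(RP)} and {\rm(A$_4'$)} hold, then
the fine core is contained in $\mathbf C(\Ec)$.
\end{theorem}

\begin{proof}
Let $f$ be blocked at $\omega_0$. The proof of Lemma \ref{lem:replace}
concerns a single state and uses information only through
\eqref{eq:alltypes}, which remains valid. So under either hypothesis some $S$
with $J=S\cap T_1$ informative blocks $f(\cdot,\omega_0)$. By Lemma
\ref{lem:surplus}, so does $S'=S\cup D$ whenever $\mu(D)$ is small enough: let
the new members keep their bundles under $f$.

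Let $D$ consist of $T_1\setminus K$, for a large finite $K\subseteq T_1$, and
a small non-null part of each non-null set $T^i\cap T_0$. Then $S'$ holds the
same partitions as $T\setminus(K\setminus J)$, so $\F_{S'}=\F$. Let $\Omega_0$
be the cell of the common refinement of all $\mathscr Q_i$ that contains
$\omega_0$. Every $\F$-measurable function is constant on $\Omega_0$. Hence
the allocation equal to the blocking bundles on $S'\times\Omega_0$, and to $a$
elsewhere, fine blocks $f$ with $\mathscr G_t=\F$.
\end{proof}

This contains \cite[Theorem 4.6]{BC}. Indeed, if $T_1$ is empty or is a single
infinite type, then (NE) holds. If $T_1$ is a single finite type with at least
two members, only $J=\emptyset$ can be non-informative. Then (RP) holds with
$J'=\{t\}$ for a minimizer $t$ of $h$, $\theta=\mu(t)/\mu(T_1)$ and
$\lambda=1-\theta$.

Finally, we answer the question in \cite[Section 5]{BC}.

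\begin{example}\label{ex:open}
There are two states $\omega_1,\omega_2$, which everybody regards as equally
likely, and two commodities. Every agent has the utility
$u(x)=\frac14(\sqrt{x_1}+\sqrt{x_2})^2$. The small agents have total weight
$1$, endowment $(\frac85,\frac25)$ and no information. Large agents know the
state. Under $f$, everybody receives $(1,1)$ at $\omega_1$, and small agents
receive $(\frac45,\frac45)$ at $\omega_2$.
\begin{itemize}
\item[(a)] There is one large agent $A$, with weight $1$ and endowment
$(\frac25,\frac85)$. He receives $(\frac65,\frac65)$ at $\omega_2$.
\item[(b)] There are two large agents. Agent $A$ has weight $2$ and endowment
$(\frac25,\frac85)$, and receives $(\frac{11}{10},\frac{11}{10})$ at
$\omega_2$. The other has weight $1$ and endowment $(\frac85,\frac25)$, and
receives $(1,1)$ at $\omega_2$.
\end{itemize}
Both are instances of Case 2 above, with $K=T_1$, $\Lambda=\{\omega_2\}$,
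$q=\frac12$, $\gamma=\gamma'=\frac35$, $\eta=\frac1{10}$ and $\delta=\frac15$.
So $f$ is in the fine core, which here is the same as in \cite{BC}. It is not
in the ex-post core, since at $\omega_2$ the small agents obtain utility
$\frac45$, while their endowments give $\frac9{10}$. All hypotheses of
\cite[Theorem 4.6]{BC} hold, except the one on the number of large agents in
(a) and the equality of their endowments in (b).
\end{example}

\section{Concluding Remarks}\label{sec:end}

The first part of this paper shows that the ex-post core is non-empty under
the convexity assumptions of the deterministic existence theorem. The second
part shows that large agents obstruct the inclusion of the fine core only when
finitely many of them hold information that the rest of the population lacks.
Even then, the replacement condition guarantees the inclusion. We make no
claim that the fine core is non-empty.

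\medskip
Two questions about necessity remain. We have not proved that (RP) is
necessary when there are infinitely many large agents and every type has at
least two members. Also, the economy in Case 3 uses up to $2^{|T_1|}$
commodities and state-dependent utilities, whereas Cases 1 and 2 need only two
commodities and one common utility function. We do not know whether a
condition weaker than (RP) suffices when the number of commodities is fixed
and no type is a singleton.

\end{document}
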